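\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}\def\mc{\mathcal}\def\mbb{\mathbb}\def\ol{\overline}
\def\bpi{\boldsymbol\pi}\def\bxi{\boldsymbol\xi}\def\one{\mathbf 1}
\def\E{\mathbb E}\def\diag{\mathrm{diag}}
\def\Gl{\Gamma_{\rm loc}}\def\Gf{\Gamma_{\rm fill}}
\def\PS{\textbf{\texttt{Push-SAGA}}}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}

\title{\huge\textbf{Node-level stepsizes for Push-SAGA: Tight logarithmic bounds on the cost of directivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much of the directivity constant~$\psi$ can be removed from the complexity of Push-SAGA by giving each node its own stepsize. The known network factor is~$\psi/(1-\lambda)^2$, where~$1-\lambda$ is the spectral gap, and~$\psi$ can be exponential in the number of nodes. We give a rule in which a node inspects the history of its own push-sum weight and sets its stepsize to zero if that weight has strayed too far from its limit. The rule lowers the network factor to~$(1+\log\psi)^2/(1-\lambda)^2$ and keeps one communication round per iteration. We construct networks on which no rule based on these histories does better. When the stepsizes may be tuned with knowledge of the whole network, we show that the optimal factor is~$(1-\lambda)^{-2}+(1-\lambda)^{-1}\log\psi$. For the full-gradient version of the method, and more generally when no node has more samples than the network factor, our upper and lower bounds match up to absolute constants in~$\psi$,~$\lambda$ and the condition number.
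\end{abstract}

\section{Introduction}
We study the problem
\[
\mb P:\qquad \min_{\mb z\in\mbb R^p}F(\mb z):=\frac1n\sum_{i=1}^nf_i(\mb z),\qquad f_i(\mb z):=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb z),
\]
in which node~$i$ holds the components~$f_{i,j}$ and the~$n$ nodes communicate over a directed graph with column stochastic weights~$B$. The method~\PS~of Qureshi, Xin, Kar and Khan~\cite{PS} solves~$\mb P$ at a linear rate with one component gradient per node and one communication round per iteration. The iteration complexity given in~\cite{PS} is
\begin{equation}\label{old}
\mc O\Big(\max\Big\{M,\frac Mm\,\frac{\kappa^2\psi}{(1-\lambda)^2}\Big\}\log\frac1\epsilon\Big).
\end{equation}
Here~$M$ and~$m$ are the largest and smallest~$m_i$,~$\kappa$ is the condition number, and~$1-\lambda$ is the spectral gap. The \textit{directivity constant}~$\psi$ is at least the ratio~$h$ between the largest and smallest entries of the Perron vector of~$B$. It can dwarf the other parameters: there are networks with~$\lambda=1/\sqrt2$ and~$h=2^{n-1}$~\cite{Liang}.

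We ask how far~$\psi$ can be reduced if the recursion is kept and only the stepsize is allowed to vary from node to node. The answer depends on what a node knows. A power of~$\psi$ is unavoidable if it knows only the limit of its push-sum weight. If it also remembers how that limit was approached, the best possible dependence is~$\log^2\psi$. If it knows the whole network, the best possible dependence is~$\log\psi$.

\subsection{Related Work}
\PS~adds the SAGA estimator~\cite{SAGA} to ADD-OPT/Push-DIGing~\cite{ADDOPT,DIGing}, which combine gradient tracking with push-sum~\cite{Kempe}. For balanced weights, the effect of the spectrum on gradient tracking is studied in~\cite{LLF,KLS,Tian,ACS}. The closest work on unbalanced weights is that of Liang, Huang, Xin and Yuan~\cite{Liang} on stochastic non-convex problems. Their bound for Push-DIGing is polynomial in~$h$. They also prove a lower bound with the factor~$(1+\log h)/(1-\lambda)$ for linear-span algorithms, and attain it up to logarithms by inserting many gossip rounds into each iteration. Methods that use row stochastic weights as well~\cite{PushPull,ABSAGA,LLY} follow a different recursion and have their own imbalance constants.

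Unequal stepsizes appear in~\cite{Xu,NOSU,FROST}, and some of them may be zero in~\cite{FROST,PushPull}. Those works show that convergence survives unequal stepsizes. To our knowledge, it has not been shown that unequal stepsizes remove the polynomial cost of directivity, nor has a limit on their benefit over unbalanced graphs been established.

Several of our tools are borrowed. The weighted sequence norms follow the small-gain analysis of~\cite{DIGing}, and the table recursions follow~\cite{SAGA,XKK}. Our second stepsize rule uses the filling scheme of Chacon and Ornstein~\cite{CO}; see also~\cite{LW}. Hiding structure behind identical local views is a standard argument for anonymous networks~\cite{BV}. Our examples use the sensitivity of gradient tracking to negative eigenvalues~\cite{KLS,ACS}, and one of them adapts the skewed network of~\cite{Liang}.

\subsection{Main Contributions}
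For~$\lambda\in[1/2,1)$ and~$\psi\ge1$, let~$\mc N(\lambda,\psi)$ be the set of weight matrices, of any size, with spectral gap at least~$1-\lambda$ and directivity constant at most~$\psi$; see Assumption~\ref{A1}. Put
\[
\delta:=1-\lambda,\qquad \ell:=2+\ln\psi,\qquad \Gl:=\frac{\ell^2}{\delta^2},\qquad \Gf:=\frac1{\delta^2}+\frac\ell\delta .
\]
Section~\ref{algo} defines two stepsize rules, the \textit{local rule} and the \textit{filling rule}. We write~$\mb z^*$ for the minimizer of~$F$ and~$y_i^t$ for the push-sum weight of node~$i$ after~$t$ rounds.

\begin{theorem}\label{upper}
Let each~$f_{i,j}$ be~$L$-smooth, each~$f_i$ be~$\mu$-strongly convex,~$\kappa:=L/\mu$, and~$B\in\mc N(\lambda,\psi)$. Set~$\Gamma=\Gl$ for the local rule and~$\Gamma=\Gf$ for the filling rule. After a warm-up of~$\mc O(\delta^{-1}\log(\kappa\psi/\delta))$ scalar rounds, Algorithm~\ref{alg} with a suitable base stepsize satisfies~$\E\|\mb z_i^k-\mb z^*\|^2\le\omega e^{-k/\mc T}$ for all~$i$ and~$k$, where
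\[
\mc T=\mc O\Big(\min\Big\{M+\frac{\kappa^2}n+\kappa^{3/2}\Gamma,\ \ \kappa(M+\Gamma)\Big\}\Big)
\]
and~$\omega=(n\psi\kappa M/\delta)^{\mc O(1)}\max_i(\|\mb z_i^0-\mb z^*\|+\|\nabla f_i(\mb z^*)\|/L)^2$. If the components are convex, the filling rule achieves~$\mc T=\mc O(M+\kappa\Gf)$.
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants~$\lambda_0<1$ and~$c_0>0$ with the following property. Let~$\lambda\in[\lambda_0,1)$, $\psi\ge1$ and~$\kappa\ge2$, and consider one of these classes of non-negative stepsizes:
\begin{enumerate}
\item[(a)] nodes with equal limits~$y_i^\infty$ use equal stepsizes, and~$\Gamma:=\psi^{1/6}/\delta^2$;
\item[(b)] nodes with equal sequences~$(y_i^t)_{t\ge0}$ use equal stepsizes, and~$\Gamma:=\Gl$;
\item[(c)] the stepsizes are arbitrary, and~$\Gamma:=\Gf$.
\end{enumerate}
There is~$B\in\mc N(\lambda,\psi)$ on which the following holds for all stepsizes in the class, all warm-up lengths and all sample sizes~$m_i$. If Algorithm~\ref{alg} satisfies~$\max_i\E\|\mb z_i^k-\mb z^*\|^2=\mc O(e^{-k/\mc T})$ as~$k\to\infty$, for all scalar quadratic costs with curvatures in~$[\mu,L]$ and all initial points, then~$\mc T\ge c_0\kappa\Gamma$.
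\end{theorem}

We draw four conclusions from these theorems.

\textbf{(1) Logarithmic directivity.} A test that each node runs on its own weight replaces~$\psi$ in~\eqref{old} by~$\ell^2$, under the assumptions of~\cite{PS}. No extra gossip rounds are needed during the optimization, and the network factor contains no power of~$n$. Class~(a) contains the common stepsize of~\cite{PS}, so a sharper analysis of the original method cannot give this gain.

\textbf{(2) Matching lower bounds.} The local rule belongs to class~(b), and the filling rule to class~(c). If~$M\le\Gamma$, which includes ADD-OPT ($M=1$), the best worst-case value of~$\mc T$ is thus~$\Theta(\kappa\Gl)$ in class~(b) and~$\Theta(\kappa\Gf)$ in class~(c). Knowing the network is worth a factor of order~$\ell\min\{\ell,1/\delta\}$.

\textbf{(3) A larger big-data regime.} The network-independent rate~$\mc T=\mc O(M)$ holds once~$M\ge\kappa^2/n+\kappa^{3/2}\Gamma$, even for unequal sample sizes. The condition in~\cite{PS} is~$M\approx m\gg\kappa^2\psi/\delta^2$. By Theorem~\ref{lower},~$M=\Omega(\kappa\Gamma)$ is necessary, so for fixed~$\kappa$ our threshold depends optimally on the network.

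\textbf{(4) Scope.} Theorem~\ref{lower} concerns the~\PS~recursion with constant stepsizes. It does not restrict methods with momentum or multi-round gossip, which may use fewer communication rounds in total. For~$M\gg\Gamma$, we settle the power of~$\kappa$ that multiplies~$\Gamma$ only for the filling rule with convex components.

Section~\ref{algo} develops the two rules. Section~\ref{conv} proves Theorem~\ref{upper}, and Section~\ref{hard} constructs the networks that prove Theorem~\ref{lower}.

\section{Motivation and Algorithm Development}\label{algo}
Let~$\bpi$ be the Perron vector of~$B$, with~$B\bpi=\bpi$ and~$\one^\top\bpi=1$. The push-sum weights are~$\mb y^t:=B^t\one$, and they converge to~$\mb y^\infty:=n\bpi$. Since push-sum divides by these weights, a stepsize~$\alpha_i$ moves the estimate at node~$i$ by about~$\alpha_i/y_i^\infty$ times its gradient tracker. A common stepsize is therefore limited by the lightest node. The progress of the network, however, is governed by the weighted mean
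\[
\ol\alpha:=\textstyle\sum_i\pi_i\alpha_i .
\]
We can thus set the stepsize to zero on any set of nodes of~$\bpi$-mass one half, and lose only a factor of two in~$\ol\alpha$. We call these nodes \textit{idle} and the others \textit{active}. Idle nodes still sample gradients, communicate, and converge to~$\mb z^*$.

It is not enough to make the light nodes idle. Suppose that many light nodes copy their estimates from one hub and send their trackers back to it. A step at the hub then changes many gradients at once, and all these changes return to the hub. Its limiting weight can be entirely ordinary. What reveals the hub is its early history: the initial weights travel along the same links as the trackers, so they also pile up there. This suggests the first rule below.

\subsection{Algorithm Description: Two Stepsize Rules}
Both rules give each active node the same base stepsize~$\alpha$. Let~$\tau:=\lceil\ell/\delta\rceil$, and let~$k_0$ be the warm-up length.

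\textbf{Local rule.} Node~$i$ is active if and only if
\begin{equation}\label{rule}
\sum_{t<k_0}|y_i^t-y_i^{k_0}|\le8\tau\,y_i^{k_0}.
\end{equation}

\textbf{Filling rule.} Place one unit of mass at every node and give node~$i$ a reservoir of capacity~$4y_i^\infty$. In each round, a node stores as much of its moving mass as fits, and forwards the rest with the weights~$B$. Formally,~$N_0:=I$ and
\begin{equation}\label{fill}
D_t:=\Theta_tN_t,\qquad N_{t+1}:=B(I-\Theta_t)N_t,
\end{equation}
where~$\Theta_t$ is the largest diagonal matrix with entries in~$[0,1]$ such that~$\sum_{j\le t}D_j\one\le4\mb y^\infty$. Node~$i$ \textit{overflows} if~$(\Theta_t)_{ii}<1$ for some~$t$. Repeat this process with the reversed weights~$YB^\top Y^{-1}$, where~$Y:=\diag(\mb y^\infty)$. A node is active if it overflows in neither process.

\begin{algorithm}[H]
\caption{\PS~with node-level stepsizes, at node~$i$}\label{alg}
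\begin{algorithmic}[1]
\State \textbf{Warm-up:} set~$y_i^0=1$, run~$y_i^{t+1}=\sum_rb_{ir}y_r^t$ for~$t<k_0$, and choose~$\alpha_i\ge0$
\State $\mb x_i^0\gets y_i^{k_0}\mb z_i^0$,\quad $\mb w_i^0\gets\mb g_i^0\gets\nabla f_i(\mb z_i^0)$,\quad $\mb v_{i,j}^1\gets\mb z_i^0$ for all~$j$
\For{$k=1,2,\ldots$}
\State $\mb x_i^k\gets\sum_rb_{ir}\mb x_r^{k-1}-\alpha_i\mb w_i^{k-1}$,\quad $y_i^{k_0+k}\gets\sum_rb_{ir}y_r^{k_0+k-1}$,\quad $\mb z_i^k\gets\mb x_i^k/y_i^{k_0+k}$
\State Draw~$j$ uniformly from~$\{1,\ldots,m_i\}$, independently of all other draws
\State $\mb g_i^k\gets\nabla f_{i,j}(\mb z_i^k)-\nabla f_{i,j}(\mb v_{i,j}^k)+\frac1{m_i}\sum_l\nabla f_{i,l}(\mb v_{i,l}^k)$
\State $\mb v_{i,j}^{k+1}\gets\mb z_i^k$, and~$\mb v_{i,l}^{k+1}\gets\mb v_{i,l}^k$ for~$l\ne j$
\State $\mb w_i^k\gets\sum_rb_{ir}\mb w_r^{k-1}+\mb g_i^k-\mb g_i^{k-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The method of~\cite{PS} is the case~$k_0=0$ and~$\alpha_i\equiv\alpha$. Like the stepsize in~\cite{PS}, the local rule uses only bounds on~$\lambda$ and~$\psi$ as global knowledge of the network. The filling rule needs the matrix~$B$. If~$B$ is doubly stochastic, both rules keep every node active.

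\section{Convergence with Node-Level Stepsizes}\label{conv}
We first recall the network constants of~\cite{PS}. Let~$B^\infty:=\bpi\one^\top$,~$h:=\max_i\pi_i/\min_i\pi_i$, and
\[
\lambda(B):=\|Y^{-1/2}(B-B^\infty)Y^{1/2}\|,\qquad
\psi(B):=\frac{\sup_{i,t}y_i^t}{(\inf_{i,t}y_i^t)^2}\big(1+\sqrt h\,\|\one-n\bpi\|\big)h,
\]
where~$\|\cdot\|$ is the Euclidean or the spectral norm.

\begin{assump}[Weights]\label{A1}
$B\in\mc N(\lambda,\psi)$, that is,~$B$ is primitive and column stochastic with~$\lambda(B)\le\lambda$ and~$\psi(B)\le\psi$.
\end{assump}
\begin{assump}[Costs]\label{A2}
Each~$f_{i,j}$ is~$L$-smooth and each~$f_i$ is~$\mu$-strongly convex.
\end{assump}

Since~$\one\ge\bpi/\max_i\pi_i$, we have~$1/h\le y_i^t\le n$. Also~$\|\mb y^t-\mb y^\infty\|\le\sqrt h\,\lambda^t\|\one-n\bpi\|$. Hence
\begin{equation}\label{basic}
y_i^\infty\ge1/\psi,\qquad|y_i^t/y_i^\infty-1|\le\psi\lambda^t,\qquad\psi(B)\le3n^2h^{7/2}.
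\end{equation}
The matrix~$P:=Y^{-1}BY$ is row stochastic. With~$P^\infty:=\one\bpi^\top$, the norm of~$P^t-P^\infty$ on~$L^2(\bpi)$ is at most~$\lambda^t$.

We write~$c\le1/8$ for a small absolute constant, fixed at the end of the proof, and~$C$ for absolute constants that do not depend on~$c$. We choose~$k_0=\mc O(\delta^{-1}\log(\kappa\psi/\delta))$ so that
\begin{equation}\label{warm}
(k_0+1/\delta)\,\psi\lambda^{k_0}\le c/\sqrt\kappa .
\end{equation}

\subsection{Auxiliary Results}
Matrices act on the node index. We identify a sequence~$(\mb a^k)_{k\ge0}$ with~$\sum_k\mb a^ks^{-k}$, so that a matrix power series in~$s^{-1}$ acts by convolution. In particular,~$\Delta:=1-s^{-1}$ takes successive differences. Let~$A:=\diag(\alpha_i)$, $J:=\one\one^\top/n$, and
\[
R(s):=(sI-B)^{-1}=\frac{B^\infty}{s-1}+Z(s),\qquad Z(s):=\sum_{t\ge0}(B^t-B^\infty)s^{-t-1}.
\]
Both theorems rest on the transfer matrix from gradients to estimates. Using~$B^\infty=YJ$, it is
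\begin{equation}\label{G}
G(s):=(s-1)Y^{-1}RAR=\frac{\ol\alpha}{s-1}J+E(s),\qquad E:=JAZ+Y^{-1}ZAYJ+(s-1)Y^{-1}ZAZ .
\end{equation}
The first term is centralized gradient descent with stepsize~$\ol\alpha$, and~$E$ is the error caused by the network.

Fix a horizon~$K$ and~$\rho\in(0,1)$. For a random sequence~$\mb a=(\mb a_i^k)$, define
\[
|\mb a_i|_\rho:=\Big(\sum_{k=0}^K\rho^{-2k}\,\E\|\mb a_i^k\|^2\Big)^{1/2},\qquad
\mn{\mb a}_q:=\Big(\frac1n\sum_i|\mb a_i|_\rho^q\Big)^{1/q}.
\]
These norms increase with~$q$. We take~$q=\ell$ for the local rule and~$q=2$ for the filling rule.

\begin{lem}\label{gain}
Both rules satisfy~$\ol\alpha\ge\alpha/2$. If~$1-\rho\le1/(16\Gamma)$, then every sequence~$\mb a$ satisfies
\[
\mn{E\mb a}_q\le C\alpha\Gamma\big(\mn{\mb a}_2+\mn{\Delta\mb a}_q\big).
\]
\end{lem}
This is the step that removes the directivity; it is proved in Appendix~\ref{appA}.

For the rest of this section, we rescale so that~$L=1$. We also translate so that~$\mb z^*=\mb0$, which replaces~$\mb x_i^k$ by~$\mb x_i^k-y_i^{k_0+k}\mb z^*$ and preserves the recursion. We write~$\Xi$ for any quantity that is independent of~$K$ and is at most~$(n\psi\kappa M/\delta)^{\mc O(1)}\max_i(\|\mb z_i^0\|+\|\nabla f_i(\mb0)\|)$. Let
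\[
\mb g_i^*:=\nabla f_i(\mb0),\qquad\mb r_i^k:=\nabla f_i(\mb z_i^k)-\mb g_i^*,\qquad\bxi_i^k:=\mb g_i^k-\nabla f_i(\mb z_i^k).
\]
Given the past, the noises~$\bxi_1^k,\ldots,\bxi_n^k$ are centered and independent. Unrolling the updates of~$\mb w$ and~$\mb x$ gives
\begin{equation}\label{free}
Y^{-1}\mb x=\mb a-G(\mb r+\bxi),\qquad\mb a^k:=Y^{-1}\Big(B^k\mb x^0-\sum_{t<k}B^tAB^{k-1-t}\mb g^*\Big).
\end{equation}
Since~$\one^\top\mb g^*=\mb0$, the vectors~$B^t\mb g^*$ decay like~$\lambda^t$. For~$\alpha\le1$, it follows that~$\|\mb a^k-\one\mb u^0\|\le\Xi(k+1)\lambda^k$, where~$\mb u^0:=\frac1n\one^\top(\mb x^0-\sum_tAB^t\mb g^*)$. With a bar denoting the uniform average of a vector over the nodes, define
\[
\mb u^{k+1}:=\mb u^k-\ol\alpha\,\ol{\mb g}^k,\qquad\mb e_i^k:=\mb u^k-\mb z_i^k,\qquad
X^2:=\sum_{k=0}^K\frac{\rho^{-2k}}n\sum_i\E\langle\mb z_i^k,\mb r_i^k\rangle .
\]
Cocoercivity and strong convexity of~$f_i$ give the first two bounds below. The other two follow from the triangle inequality:
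\begin{equation}\label{X}
\mn{\mb r}_2\le X,\quad\mn{\mb z}_2\le\sqrt\kappa X,\quad\mn{\mb z}_q\le\sqrt\kappa X+2\mn{\mb e}_q,\quad|\ol{\mb g}|_\rho\le X+\mn{\bxi}_q .
\end{equation}

\begin{lem}\label{noise}
If~$1-\rho\le1/(8M)$, then~$\mn{\bxi}_q\le C(\nu X+\mn{\mb e}_q)+\Xi$ with~$\nu=\sqrt\kappa$. The same holds with~$\nu=1$ if~$\alpha M$ is below an absolute constant, or if~$q=2$ and the components are convex.
\end{lem}
The proof is in Appendix~\ref{appB}.

\subsection{Proof of Theorem~\ref{upper}}
The three bounds in the theorem correspond, in order, to
\[
(\alpha,\nu)=\Big(\frac c{\sqrt\kappa\,\Gamma+\kappa/n},\sqrt\kappa\Big),\qquad\Big(\frac c{M+\Gamma},1\Big),\qquad\Big(\frac c{\Gf},1\Big).
\]
In each case~$\alpha\nu\Gamma\le c$ and~$\alpha\nu^2/n\le c$. Put~$1-\rho:=c\min\{\alpha/\kappa,1/M\}$, so that both lemmas apply.

We first bound the disagreement~$\mb e$. By~\eqref{G} and~\eqref{free},
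\[
\mb e=E(\mb r+\bxi)+(\one\mb u^0-\mb a)+(Y^{-1}\mb x-\mb z).
\]
The second term has norm at most~$\Xi$. By~\eqref{basic} and~\eqref{warm}, the third has norm at most~$c\mn{\mb z}_q/\sqrt\kappa$. For the first, note that~$\mb z_i^k-\mb z_i^{k-1}=-\ol\alpha\,\ol{\mb g}^{k-1}-\mb e_i^k+\mb e_i^{k-1}$. Smoothness thus gives~$\mn{\Delta\mb r}_q\le C(\alpha|\ol{\mb g}|_\rho+\mn{\mb e}_q)+\Xi$. Applying Lemma~\ref{gain},~\eqref{X} and then Lemma~\ref{noise}, we get
\[
\mn{\mb e}_q\le C\alpha\Gamma\big(X+\mn{\bxi}_q+\mn{\mb e}_q\big)+c\big(X+2\mn{\mb e}_q\big)+\Xi\le Cc\big(X+\mn{\mb e}_q\big)+\Xi .
\]
All norms are finite because~$K$ is finite. For small~$c$, we conclude that
\begin{equation}\label{three}
\mn{\mb e}_q\le CcX+\Xi,\qquad\mn{\bxi}_2\le C\nu X+\Xi,\qquad|\mb u|_\rho\le2\sqrt\kappa X+\Xi .
\end{equation}

We next bound~$X$. The noise is centered and independent across the nodes, so
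\[
\E\|\mb u^{k+1}\|^2=\E\|\mb u^k\|^2-\frac{2\ol\alpha}n\sum_i\E\langle\mb z_i^k+\mb e_i^k,\mb r_i^k\rangle+\ol\alpha^2\Big(\E\|\ol{\mb r}^k\|^2+\frac1{n^2}\sum_i\E\|\bxi_i^k\|^2\Big).
\]
Multiplying by~$\rho^{-2k}$ and summing over~$k\le K$ gives
\[
2\ol\alpha X^2\le\|\mb u^0\|^2+(1-\rho^2)|\mb u|_\rho^2+2\ol\alpha\mn{\mb e}_2X+\ol\alpha^2\big(X^2+\mn{\bxi}_2^2/n\big).
\]
Insert~\eqref{three} and divide by~$\ol\alpha\ge\alpha/2$. The result is~$2X^2\le CcX^2+\Xi X+\Xi^2$, so~$X\le\Xi$ for small~$c$. Thus~$\mn{\mb z}_2\le\Xi$ for every~$K$, and~$\E\|\mb z_i^k\|^2\le\Xi^2\rho^{2k}$. The theorem follows with~$\mc T=1/(1-\rho)=\mc O(M+\kappa/\alpha)$.\qed

\section{Worst-Case Networks}\label{hard}
We first show that, on any network and for any stepsizes, the convergence rate is~$\mc O(\mu\ol\alpha)$. We then construct networks on which convergence forces~$\ol\alpha L=\mc O(1/\Gamma)$.

\subsection{Auxiliary Results}
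Call a diagonal matrix~$H$ \textit{admissible} if its diagonal entries lie in~$[\mu,L]$, and define
\[
\chi_H(s):=\det(sI-B)^2\det(I+HG(s))/(s-1).
\]

\begin{lem}\label{roots}
The function~$\chi_H$ is a monic polynomial of degree~$2n-1$. Suppose that~$B\in\mc N(\lambda,\psi)$ is invertible and that the convergence hypothesis of Theorem~\ref{lower} holds. Then, for every admissible~$H$, all roots of~$\chi_H$ have modulus at most~$\varrho:=\max\{\lambda,e^{-1/(2\mc T)}\}<1$.
\end{lem}
\begin{proof}
Take~$f_{i,j}(z)=H_{ii}z^2/2+b_iz$ with~$\sum_ib_i=0$, so that~$z^*=0$. Write~$Y_k:=\diag(\mb y^{k_0+k})$. Since the SAGA estimator is unbiased, the state~$(\E\mb x^k,\E[\mb w^k-H\mb z^k])$ is multiplied at step~$k$ by
\[
W_k:=\begin{bmatrix}B-AHY_k^{-1}&-A\\(B-I)HY_k^{-1}&B\end{bmatrix}.
\]
The initial state~$(\mb x^0,\mb b)$ ranges over the whole invariant subspace~$\mc V:=\mbb R^n\times\one^\perp$. Let~$W:=\lim_kW_k$. Block elimination gives~$\det(sI-W)=(s-1)\chi_H(s)$, and~$W$ acts as the identity modulo~$\mc V$. Hence~$\chi_H$ is the characteristic polynomial of~$W$ on~$\mc V$.

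By hypothesis~$\E\mb x^k=\mc O(\varrho^k)$. Since~$B^k=\mc O(\lambda^k)$ on~$\one^\perp$, every trajectory in~$\mc V$ is~$\mc O(k\varrho^k)$. Each~$\det W_k$ is a polynomial in~$H$ that is nonzero at~$H=0$. So, for almost every~$H$, all~$W_k$ are invertible, and every state in~$\mc V$ can be reached at every time.

Fix such an~$H$ and suppose that~$W$ has spectral radius~$\varrho_1>\varrho$ on~$\mc V$. Split a state as~$\mb v_1+\mb v_2$, where~$\mb v_1$ belongs to the eigenvalues of modulus~$\varrho_1$ and~$\mb v_2$ to the others. For small~$\eta>0$, there are norms with~$\|W\mb v_1\|\ge(\varrho_1-\eta)\|\mb v_1\|$ and~$\|W\mb v_2\|\le(\varrho_1-3\eta)\|\mb v_2\|$. For large~$k$, the matrix~$W_k$ then preserves the cone~$\|\mb v_2\|\le\|\mb v_1\|$, and in that cone it multiplies~$\|\mb v_1\|$ by at least~$\varrho_1-2\eta>\varrho$. This is a contradiction. Continuity of the roots extends the claim to all admissible~$H$.
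\end{proof}

In the remaining lemmas we assume the conclusion of Lemma~\ref{roots}. The next one does not require the stepsizes to be small.

\begin{lem}\label{slow}
If~$\kappa\ge2$, then~$1-\varrho\le72\mu\ol\alpha$.
\end{lem}
\begin{proof}
Take~$H=\theta I$ with~$\theta\in[\mu,2\mu]$, and put~$\sigma:=s-1$. Then
\[
\sigma\chi_H(s)=\det\begin{bmatrix}sI-B&A\\-\theta\sigma Y^{-1}&sI-B\end{bmatrix}=\sum_{j=0}^n(\theta\sigma)^jp_j(\sigma)
\]
for polynomials~$p_j$ that do not depend on~$\theta$. Here~$p_0=\det(sI-B)^2=\gamma\sigma^2+\mc O(\sigma^3)$ with~$\gamma\ne0$. Also~$p_1=p_0\,\mathrm{tr}(Y^{-1}RAR)$, so~$p_1(0)=\gamma\ol\alpha$. Thus~$\chi_H(1)=\theta\gamma\ol\alpha$, and~$\ol\alpha>0$ because~$1$ is not a root. Let~$s_r$ be the roots and~$\zeta_r:=\theta/(1-s_r)$. Then
\[
\prod_r(1+\zeta_rt)=\frac{\chi_H(1+\theta t)}{\chi_H(1)}=\frac1{\gamma\ol\alpha}\Big[\frac{p_0(\theta t)}{\theta^2t}+\sum_{j\ge1}(\theta^2t)^{j-1}p_j(\theta t)\Big].
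\]
On the right, the coefficient of~$t^j$ is a polynomial in~$\theta$ of degree at most~$2j$, and the value at~$\theta=0$ is~$1+t/\ol\alpha$. By Newton's identities,~$\sum_r\zeta_r^k$ is a polynomial in~$\theta$ of degree at most~$2k$ whose value at zero is~$\ol\alpha^{-k}$. On~$[\mu,2\mu]$, its modulus is at most~$2n(2\mu/(1-\varrho))^k$.

A real polynomial of degree at most~$2k$ that is bounded by~$1$ on~$[-1,1]$ is bounded at~$-3$ by the Chebyshev value~$T_{2k}(3)\le36^k$~\cite{Rivlin}. Hence~$\ol\alpha^{-k}\le2n(72\mu/(1-\varrho))^k$. Take~$k$-th roots and let~$k\to\infty$.
\end{proof}

\begin{lem}\label{mirror}
Let~$\Sigma$ have full column rank and satisfy~$B\Sigma=-\Sigma Q$,~$A\Sigma=\Sigma A'$ and~$Y\Sigma=\Sigma Y'$, where~$A'$ and~$Y'$ are diagonal and the off-diagonal entries of~$Q$ are non-negative. Then~$(I-Q)^{-1}\ge0$ entrywise, and the spectral radius of
\[
\Phi:=Y'^{-1}(I-Q)^{-1}A'(I-Q)^{-1}
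\]
is less than~$1/(2L)$.
\end{lem}
\begin{proof}
The eigenvalues of~$Q$ are eigenvalues of~$-B$, so their real parts are less than~$1$. For~$t\ge1$, this gives~$(tI-Q)^{-1}=\int_0^\infty e^{x(Q-tI)}dx\ge0$. We have~$G(-t)\Sigma=-\Sigma\Phi_t$, where
\[
\Phi_t:=(t+1)Y'^{-1}(tI-Q)^{-1}A'(tI-Q)^{-1}\ge0 .
\]
The spectral radius of~$\Phi_t$ is an eigenvalue by Perron--Frobenius. It is continuous in~$t$ and tends to zero. If it were at least~$1/L$ at~$t=1$, it would equal~$1/L$ for some~$t\ge1$. Then~$-t$ would be a root of~$\chi_{LI}$, a contradiction.
\end{proof}

We use Lemma~\ref{mirror} for two kinds of networks.

\textit{Bipartite networks.} If the graph is bipartite apart from self-loops, let~$\Sigma$ be diagonal with entries~$\pm1$ on the two sides. Then~$Q$ is~$B$ with its diagonal negated, and the lemma applies to arbitrary stepsizes.

\textit{Doubled networks.} Take non-negative matrices~$Q$ and~$Q_0$ on a set of \textit{sites}, with~$Q+Q_0$ column stochastic, and place two twin nodes at each site:
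\[
B:=Q\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}+Q_0\otimes\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
Twins have equal weight sequences. In classes~(a) and~(b), the lemma therefore applies with~$\Sigma=I\otimes(1,-1)^\top$.

In our examples, all columns of~$Q_0$ are equal and sum to at least~$\varepsilon:=2\delta$. If~$\one^\top\mb v=0$, then~$B\mb v=B'\mb v$, where~$B'$ is the first summand above. Cauchy--Schwarz and~$B'\bpi\le\bpi$ give
\[
\sum_i\frac{(B'\mb v)_i^2}{\pi_i}\le\sum_{i,j}B'_{ij}\frac{v_j^2}{\pi_j}\le(1-\varepsilon)\sum_j\frac{v_j^2}{\pi_j}.
\]
Thus~$\lambda(B)\le\sqrt{1-\varepsilon}\le\lambda$. We describe~$Q$ by its off-diagonal entries, since column stochasticity fixes the rest.

\subsection{Proof of Theorem~\ref{lower}}
We take~$\delta$ below a small absolute constant. In each network below, every column of~$B$ has an entry above~$1/2$, and these entries lie in distinct rows. So~$B$ is invertible by diagonal dominance, and Lemma~\ref{roots} applies. It suffices to prove
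\begin{equation}\label{goal}
\ol\alpha L\le C/\Gamma .
\end{equation}
Indeed, Lemma~\ref{slow} then gives~$1-\varrho\le C/(\kappa\Gamma)\le C\delta^2<\delta$. Hence~$\varrho=e^{-1/(2\mc T)}$, and~$\mc T\ge c_0\kappa\Gamma$.

\textbf{Two nodes.} Let each of two nodes keep~$\delta/2$ and send the rest to the other. Then~$\lambda(B)=\lambda$ and~$\psi(B)=1$. The network is bipartite,~$\Phi$ is symmetric, and its Rayleigh quotient at~$\one$ is~$\ol\alpha/\delta^2$. Lemma~\ref{mirror} gives~$\ol\alpha L\le\delta^2/2$. This proves~\eqref{goal} in all three classes when~$\psi$ is bounded, so we now assume that~$\psi$ exceeds a large absolute constant.

\textbf{A hub, for class~(a).} Take a doubled network with~$N$ inner sites, one of which is the hub, and~$N$ outer sites. Under~$Q_0$, every site spreads a total of~$\varepsilon$ over the inner sites; the hub receives~$3/2$ times as much as each other inner site. Under~$Q$, the hub sends~$\varepsilon/N$ to each outer site, and each outer site sends~$\varepsilon$ to the hub.

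The balance equations show that all inner nodes have the same limiting weight~$y_{\rm in}\le2$, and that all outer nodes have limiting weight~$y_{\rm in}/(2N)\le1/N$. So there are just two stepsizes,~$\alpha_{\rm in}$ and~$\alpha_{\rm out}$. Let~$\one_{\rm out}$ be the indicator of the outer sites, and put
\begin{equation}\label{ab}
\mb v:=(I-Q)^{-1}\one_{\rm out}\ge0,\qquad\mb v':=(I-Q)^{-1}A'\mb v\ge0 .
\end{equation}
The rows of these two linear systems give, in turn,
\[
v_{\rm out}\ge\frac1{2\varepsilon},\qquad v_{\rm hub}\ge\frac N{4\varepsilon},\qquad v'_{\rm hub}\ge\frac{N\alpha_{\rm in}}{8\varepsilon^2},\qquad v'_{\rm out}\ge\frac{\alpha_{\rm out}}{4\varepsilon^2}+\frac{v'_{\rm hub}}{2N}\ge\frac{\ol\alpha}{16\varepsilon^2}.
\]
Thus~$\Phi\one_{\rm out}\ge\frac{N\ol\alpha}{16\varepsilon^2}\one_{\rm out}$, and Lemma~\ref{mirror} gives~$\ol\alpha L\le8\varepsilon^2/N$. Since~$n=4N$ and~$h=2N$,~\eqref{basic} allows~$N=\Omega(\psi^{1/6})$. This proves~\eqref{goal}.

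\textbf{A hidden tree, for class~(b).} Let~$d\ge2$ and~$N:=2^d-1$. The~$N$ inner sites now form a complete binary tree, and there are again~$N$ outer sites. Under~$Q_0$, every site sends~$2\varepsilon/N$ to each of the~$(N+1)/2$ leaves. Under~$Q$:
\begin{itemize}
\item each inner site other than the root sends~$\varepsilon$ to its parent;
\item the root sends~$\varepsilon/N$ to each outer site;
\item each outer site sends~$2\varepsilon/N$ to each inner site that is not a leaf.
\end{itemize}
With~$\gamma:=2+1/N$, the diagonal of~$Q$ is~$1-\gamma\varepsilon$ at inner sites and~$1-2\varepsilon$ at outer sites.

Every inner node, leaf or not, receives total weight~$1-\varepsilon/N$ from inner nodes and~$2\varepsilon$ from outer nodes. Every outer node receives~$\varepsilon/N$ from inner nodes and~$1-2\varepsilon$ from outer nodes. By induction on~$t$, all inner nodes have the same weight sequence, and so do all outer nodes. The weights therefore reveal nothing about the position in the tree, and there are again just two stepsizes. As before, the outer limiting weight is~$y_{\rm in}/(2N)\le1/N$, with~$n=4N$ and~$h=2N$.

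Define~$\mb v$ and~$\mb v'$ by~\eqref{ab}, and index the inner sites by their height~$t$, with the leaves at~$t=0$. Then~$v_{\rm out}\ge1/(2\varepsilon)$, and for~$1\le t<d$,
\[
\gamma\varepsilon v_t\ge1+2\varepsilon v_{t-1},\qquad\gamma\varepsilon v'_t\ge\alpha_{\rm in}v_t+2\varepsilon v'_{t-1}.
\]
Since~$\gamma\le3$ and~$(2/\gamma)^d\ge1-d/(2N)\ge1/2$, these recursions give
\[
v_t\ge\frac t{6\varepsilon},\qquad v'_{d-1}\ge\frac{d(d-1)\alpha_{\rm in}}{72\varepsilon^2},\qquad
Nv'_{\rm out}\ge\frac{N\alpha_{\rm out}}{4\varepsilon^2}+\frac{v'_{d-1}}2\ge\frac{d(d-1)\ol\alpha}{144\varepsilon^2},
\]
where we used~$N\ge d(d-1)$. One factor of~$d$ accumulates in the trackers and the other in the estimates. Lemma~\ref{mirror} gives~$\ol\alpha L\le72\varepsilon^2/(d(d-1))$. By~\eqref{basic} we may take~$d=\Omega(\ell)$, which proves~\eqref{goal}.

The same induction applies to any deterministic protocol in which the nodes start from equal states, run the same program, and communicate only by applying~$B$. Such a protocol cannot find better stepsizes either.

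\textbf{A long chain, for class~(c).} Now put~$\varepsilon:=20\delta$ and~$\beta:=1-\varepsilon$. The nodes are~$0$ and the pairs~$l,l'$ for~$l=1,\ldots,d$.
\begin{itemize}
\item Node~$l$ sends~$\beta$ to~$l'$ and~$\varepsilon$ to~$0$.
\item Node~$l'$ sends~$\beta$ to~$l$ and~$\varepsilon$ to~$l+1$, where~$d+1$ means~$1$.
\item Node~$0$ sends~$\varepsilon2^{-d}$ to node~$1$ and keeps the rest.
\end{itemize}
Only node~$0$ is heavy enough to take useful steps, and most nodes see those steps after a delay of order~$d/\delta$.

\begin{lem}\label{chain}
For small~$\delta$ and large~$d$, this network has~$\lambda(B)\le\lambda$ and~$\log\psi(B)=\mc O(d)$. If the conclusion of Lemma~\ref{roots} holds and~$\kappa\ge2$, then~$\ol\alpha L\le C\delta/d$.
\end{lem}
The proof is in Appendix~\ref{appC}. If~$\ell\ge1/\delta$, we use this network with~$d=\Omega(\ell)$. Otherwise we use the two-node network. In both cases~\eqref{goal} holds with~$\Gamma=\Gf$, and the proof is complete.\qed

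\begin{thebibliography}{99}
\bibitem{PS} M.~I. Qureshi, R.~Xin, S.~Kar, and U.~A. Khan. Push-SAGA: A decentralized stochastic algorithm with variance reduction over directed graphs. arXiv:2008.06082, 2020.
\bibitem{Liang} L.~Liang, X.~Huang, R.~Xin, and K.~Yuan. Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928, 2023.
\bibitem{SAGA} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem{ADDOPT} C.~Xi, R.~Xin, and U.~A. Khan. ADD-OPT: Accelerated distributed directed optimization. \emph{IEEE Trans. Automatic Control}, 63(5), 2018.
\bibitem{DIGing} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optimization}, 27(4), 2017.
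\bibitem{Kempe} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. \emph{FOCS}, 2003.
\bibitem{LLF} H.~Li, Z.~Lin, and Y.~Fang. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. arXiv:2009.04373, 2020.
\bibitem{KLS} A.~Koloskova, T.~Lin, and S.~U. Stich. An improved analysis of gradient tracking for decentralized machine learning. \emph{NeurIPS}, 2021.
\bibitem{Tian} Q.~Tian, L.~Chai, and J.~Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.
\bibitem{ACS} S.~A. Alghunaim, H.~Cai, and A.~H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
\bibitem{PushPull} S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c. Push-pull gradient methods for distributed optimization in networks. \emph{IEEE Trans. Automatic Control}, 66(1), 2021.
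\bibitem{ABSAGA} M.~I. Qureshi, R.~Xin, S.~Kar, and U.~A. Khan. Variance reduced stochastic optimization over directed graphs with row and column stochastic weights. arXiv:2202.03346, 2022.
\bibitem{LLY} L.~Liang, G.~Luo, and K.~Yuan. On the linear speedup of the push-pull method for decentralized optimization over digraphs. arXiv:2506.18075, 2025.
\bibitem{Xu} J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. \emph{IEEE CDC}, 2015.
\bibitem{NOSU} A.~Nedi\'c, A.~Olshevsky, W.~Shi, and C.~A. Uribe. Geometrically convergent distributed optimization with uncoordinated step-sizes. \emph{American Control Conference}, 2017.
\bibitem{FROST} R.~Xin, C.~Xi, and U.~A. Khan. FROST: Fast row-stochastic optimization with uncoordinated step-sizes. \emph{EURASIP J. Advances in Signal Processing}, 2019.
\bibitem{XKK} R.~Xin, U.~A. Khan, and S.~Kar. A fast randomized incremental gradient method for decentralized non-convex optimization. arXiv:2011.03853, 2020.
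\bibitem{CO} R.~V. Chacon and D.~S. Ornstein. A general ergodic theorem. \emph{Illinois J. Mathematics}, 4, 1960.
\bibitem{LW} L.~Lov\'asz and P.~Winkler. Efficient stopping rules for Markov chains. \emph{STOC}, 1995.
\bibitem{BV} P.~Boldi and S.~Vigna. Fibrations of graphs. \emph{Discrete Mathematics}, 243, 2002.
\bibitem{Rivlin} T.~J. Rivlin. \emph{Chebyshev Polynomials}, 2nd edition. Wiley, 1990.
\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{gain}: Gain of the Network Error}\label{appA}
The hypothesis on~$\rho$ implies~$\rho^{-1}\le e^{\delta/8}$,~$\rho^{-\tau}\le e$ and~$\rho^{-4\Gamma}\le e$. We write~$L^q$ and~$L^q(\bpi)$ for the spaces over the nodes with the uniform probability measure and with~$\bpi$. By~\eqref{basic}, the maps~$I:L^2(\bpi)\to L^2$ and~$Y^{-1}:L^2\to L^2(\bpi)$ have norm at most~$\sqrt\psi$. Since~$Y^{-1}(B^t-B^\infty)=(P^t-P^\infty)Y^{-1}$ and~$B$ is column stochastic,
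\begin{equation}\label{L1}
\|B^t-B^\infty\|_{L^2\to L^1}\le\min\{2,\sqrt\psi\lambda^t\}.
\end{equation}
These bounds also hold for Hilbert-valued functions on the nodes. We apply them with the Hilbert norm~$|\cdot|_\rho$, for which a delay of~$t$ steps has norm at most~$\rho^{-t}$.

\paragraph{Step 1 -- Active nodes of the local rule}
Let~$V_i:=\sum_{t\ge0}|y_i^t/y_i^\infty-1|$. Applying~\eqref{L1} to~$\one$ gives~$\sum_i\pi_iV_i\le2\tau+1/\delta\le3\tau$. So the nodes with~$V_i\le6\tau$ have~$\bpi$-mass at least~$1/2$. By~\eqref{basic} and~\eqref{warm}, the left side of~\eqref{rule} differs from~$y_i^\infty V_i$ by at most~$y_i^\infty/8$, and~$|y_i^{k_0}/y_i^\infty-1|\le1/8$. Hence every node with~$V_i\le6\tau$ is active, and every active node has~$V_i\le10\tau$. In particular,~$\ol\alpha\ge\alpha/2$.

\paragraph{Step 2 -- Gain of the local rule}
Consider the filters
\[
F_1:=Y^{-1}ZY:L^q(\bpi)\to L^q,\qquad F_2:=\alpha^{-1}AY^{-1}Z:L^q\to L^q(\bpi).
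\]
Cut each series into blocks~$j\tau\le t<(j+1)\tau$. With the exponent~$2$ in place of~$q$, block~$j$ of either filter has norm at most~$\tau\sqrt\psi\lambda^{j\tau}e^{j+1}$. With the exponent~$\infty$, it has norm at most~$12\tau e^{j+1}$. For~$F_1$, this holds because~$P$ is row stochastic. For~$F_2$, the rows of idle nodes vanish, and the absolute row sum of the block at an active node~$i$ is at most~$\sum_t(y_i^t/y_i^\infty+1)\le V_i+2\tau$.

The vector-valued Riesz--Thorin theorem~\cite[Section~2.2]{HNVW} states that norms~$M_2$ and~$M_\infty$ at these two exponents imply a norm of at most~$M_2^{2/q}M_\infty^{1-2/q}$ at~$q$. For~$q=\ell$, we have~$(\sqrt\psi\lambda^{j\tau})^{2/q}\le e^{1-2j}$. Summing over~$j$ shows that~$F_1$ and~$F_2$ have norm at most~$C\tau$. The same argument covers the causal filter~$sF_1$. Now~\eqref{G} reads
\[
E=JAZ+F_1AJ+\alpha(sF_1)F_2\Delta .
\]
By~\eqref{L1}, the first term has norm at most~$C\alpha\tau$ from~$L^2$ to~$L^q$. So does the second, since~$J\mb a$ is constant over the nodes. The third contributes at most~$C\alpha\tau^2\mn{\Delta\mb a}_q$. This proves the lemma for the local rule.

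\paragraph{Step 3 -- Factorization for the filling rule}
A node that overflows stores~$4n\pi_i$, and the total mass is~$n$. So the overflow set of each process has~$\bpi$-mass at most~$1/4$, and~$\ol\alpha\ge\alpha/2$. Induction in~\eqref{fill} gives
\[
B^t=\sum_{j\le t}B^{t-j}D_j+(I-\Theta_t)N_t .
\]
Active nodes never overflow, so~$A(I-\Theta_t)=0$. Therefore~$AR=AR\sum_tD_ts^{-t}$.

Let~$S:=Y^{-1/2}BY^{1/2}$,~$\widehat R:=(sI-S)^{-1}$ and~$U(s):=Y^{-1/2}\sum_tD_ts^{-t}$. The last identity becomes~$A\widehat RY^{-1/2}=A\widehat RU$. The reversed weights correspond to~$S^\top$, so they give a series~$V(s)$ with~$Y^{-1/2}\widehat RA=V^\top\widehat RA$. Hence
\begin{equation}\label{factor}
G=(s-1)V^\top\widehat RA\widehat RU .
\end{equation}
The matrices~$U$ and~$V$ have taken the place of~$Y^{-1/2}$, and we next show that their norms are absolute constants.

\paragraph{Step 4 -- Gain of the filling rule}
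Let~$\boldsymbol\phi:=\sqrt{\bpi}$, a unit vector fixed by~$S$ and~$S^\top$. If~$\mb v$ is supported on the overflow set, then~$\langle\boldsymbol\phi,\mb v\rangle^2\le\|\mb v\|^2/4$, so
\[
\|S\mb v\|^2\le\lambda^2\|\mb v\|^2+(1-\lambda^2)\langle\boldsymbol\phi,\mb v\rangle^2\le(1-3\delta/4)\|\mb v\|^2 .
\]
It follows that~$\|Y^{-1/2}D_t\|\le\|Y^{-1/2}N_t\|\le\sqrt\psi\,e^{-3\delta t/8}$. In particular all mass is eventually stored, so~$\sum_tD_t$ has column sums~$1$ and~$\boldsymbol\phi^\top U(1)=\one^\top/\sqrt n$. The row sums are at most~$4y_i^\infty$, so Cauchy--Schwarz gives~$\|U(1)\|\le2$.

Let~$|s|=\rho$, so that~$|s^{-t}-1|\le|s-1|\,t\rho^{-t}$. The terms of~$U(s)$ with~$t<4\Gf$ are together dominated entrywise by~$eU(1)$. For~$t\ge4\Gf$, we have~$\rho^{-t}\|Y^{-1/2}D_t\|\le e^{-1/(2\delta)}e^{-\delta t/8}$, and these numbers sum to at most~$C$ even when multiplied by~$t$. Therefore
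\[
\|U(s)\|\le C,\qquad\|U(s)-U(1)\|\le C\Gf|s-1|,
\]
and the same holds for~$V$. Write~$\widehat R=\boldsymbol\phi\boldsymbol\phi^\top/(s-1)+\widehat Z$, where~$\|\widehat Z\|\le1/(\rho-\lambda)\le2/\delta$. By analytic continuation of~\eqref{factor},
\[
E=\ol\alpha\,\frac{V^\top\boldsymbol\phi\boldsymbol\phi^\top U-J}{s-1}+V^\top\big[\boldsymbol\phi\boldsymbol\phi^\top A\widehat Z+\widehat ZA\boldsymbol\phi\boldsymbol\phi^\top+(s-1)\widehat ZA\widehat Z\big]U .
\]
The numerator vanishes at~$s=1$, so the first term has norm at most~$C\alpha\Gf$. The second has norm at most~$C\alpha/\delta^2$. Since~$E$ is causal and has no poles in~$|s|\ge\rho$, Parseval's identity gives~$\mn{E\mb a}_2\le C\alpha\Gf\mn{\mb a}_2$.\qed

\section{Proof of Lemma~\ref{noise}: Variance of the Estimator}\label{appB}
For a non-negative sequence, write~$[a]:=\sum_{k\le K}\rho^{-2k}a^k$. If~$a^{k+1}\le(1-\gamma)a^k+b^k$ and~$1-\rho^2\le\gamma/2$, then summation gives
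\begin{equation}\label{rec}
[a]\le2(a^0+[b])/\gamma .
\end{equation}
Fix a node~$i$ and set~$\mb v_{i,j}^0:=\mb z_i^0$. A variance is at most a second moment, so
\begin{equation}\label{var}
\E\|\bxi_i^k\|^2\le\frac1{m_i}\sum_j\E\|\nabla f_{i,j}(\mb z_i^k)-\nabla f_{i,j}(\mb v_{i,j}^k)\|^2 .
\end{equation}

\paragraph{Step 1 -- Comparison with the minimizer}
Let~$b^k:=\frac1{m_i}\sum_j\E\|\nabla f_{i,j}(\mb z_i^k)-\nabla f_{i,j}(\mb0)\|^2$, and define~$a^k$ in the same way with~$\mb v_{i,j}^k$ in place of~$\mb z_i^k$. Then~$a^{k+1}=(1-1/m_i)a^k+b^k/m_i$, and~\eqref{var} is at most~$2a^k+2b^k$. By~\eqref{rec},~$|\bxi_i|_\rho^2\le6[b]+\Xi^2$.

Smoothness gives~$[b]\le|\mb z_i|_\rho^2$, and~\eqref{X} yields the claim with~$\nu=\sqrt\kappa$. For convex components, cocoercivity gives~$b^k\le\E\langle\mb z_i^k,\mb r_i^k\rangle$, so~$\mn{\bxi}_2\le CX+\Xi$.

\paragraph{Step 2 -- Comparison with the moving average}
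Now let~$a^k:=\frac1{m_i}\sum_j\E\|\mb u^k-\mb v_{i,j}^k\|^2$. Then~\eqref{var} is at most~$2a^k+2\E\|\mb e_i^k\|^2$. Young's inequality with parameter~$1/(2m_i)$ gives
\[
a^{k+1}\le\Big(1-\frac1{2m_i}\Big)a^k+\frac2{m_i}\E\|\mb e_i^k\|^2+3m_i\alpha^2\E\|\ol{\mb g}^k\|^2 .
\]
By~\eqref{rec} and~\eqref{X},~$\mn{\bxi}_q\le C\mn{\mb e}_q+C\alpha M(X+\mn{\bxi}_q)+\Xi$. When~$\alpha M$ is small, the noise term on the right is absorbed into the left side, which gives the claim with~$\nu=1$.\qed

\section{Proof of Lemma~\ref{chain}: Instability from Delay}\label{appC}
All constants in this appendix are absolute.

\paragraph{Step 1 -- Network constants}
The balance equations give
\[
\pi_{l'}=\beta\pi_l,\qquad\pi_{l+1}=\frac{\pi_{l'}}{1+\beta}\quad(l<d),\qquad\sum_{l=1}^d\pi_l=2^{-d}\pi_0 .
\]
Hence~$1-\pi_0=\mc O(2^{-d})$ and~$h=e^{\mc O(d)}$. As~$n=2d+1$,~\eqref{basic} gives~$\log\psi(B)=\mc O(d)$.

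The number~$\lambda(B)$ is the second singular value of~$S=Y^{-1/2}BY^{1/2}$. It is thus at most the norm of~$S$ with the entry~$S_{00}$ set to zero. The remaining entries in row and column~$0$ have total norm~$\mc O(\varepsilon2^{-d/2})$. Among the other nodes, the block from unprimed to primed nodes is~$\sqrt\beta I$. The reverse block is~$\beta^{3/2}I$ plus a cyclic shift with weights at most~$\sqrt2\varepsilon$. Since~$3/2-\sqrt2>1/20$, for small~$\varepsilon$ and large~$d$,
\[
\lambda(B)\le\max\{\sqrt\beta,\ \beta^{3/2}+\sqrt2\varepsilon\}+\mc O(\varepsilon2^{-d/2})\le1-\varepsilon/20=\lambda .
\]

\paragraph{Step 2 -- Stepsizes of the light nodes}
The network is bipartite, with~$\{1,\ldots,d\}$ as one side. For~$i\ne0$, the two-cycle through~$i$ gives~$[(I-Q)^{-1}]_{ii}\ge1/(1-\beta^2)\ge1/(2\varepsilon)$. The spectral radius of a non-negative matrix is at least each diagonal entry. Lemma~\ref{mirror} therefore gives
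\begin{equation}\label{light}
\alpha_iL\le2\varepsilon^2y_i^\infty\qquad(i\ne0).
\end{equation}
Since~$y_i^\infty\le n2^{-d}$, these stepsizes satisfy~$\alpha_iL\le C\varepsilon/d$. It remains to prove the same for~$\alpha_0$.

\paragraph{Step 3 -- The transfer matrix near~$s=1$}
Let~$\tau_*:=2d/(1-\beta^2)=\Theta(d/\varepsilon)$. Put~$s=e^{\zeta/\tau_*}$, where~$\zeta$ ranges over the closed unit disk~$\mbb D$ centered at~$2\log(-2)$, with the principal logarithm. On~$\mbb D$ we have~$\mathrm{Re}\,\zeta\ge1/3$, so both~$|s-1|$ and~$|s|-1$ are~$\Theta(1/\tau_*)$. Let~$G_1$ be~$G$ with~$\alpha_0$ replaced by zero. Then
\[
G=G_1+\frac{\alpha_0}{(s-1)y_0^\infty}\,\mb a\mb b^\top,\qquad a_i:=(s-1)\sum_t\frac{(P^t)_{i0}}{s^{t+1}},\qquad b_i:=(s-1)\sum_t\frac{(B^t)_{0i}}{s^{t+1}} .
\]

We first bound~$G_1$. For~$i\ne0$, split~$y_i^t$ according to whether the mass has visited node~$0$. The square of the submatrix of~$B$ without node~$0$ has row sums~$\beta$, and~$(B^t)_{i0}\le\pi_i/\pi_0$. Thus~$y_i^t\le\beta^{\lfloor t/2\rfloor}+n2^{-d}$, and row~$i$ of~$R(s)$ has absolute sum~$\mc O(1/\varepsilon)$. We also have~$Y^{-1}R=(sI-P)^{-1}Y^{-1}$ and~$\|(s-1)(sI-P)^{-1}\|_\infty=\mc O(1)$. By~\eqref{light},~$\|HG_1\|_\infty=\mc O(\varepsilon)$ for every admissible~$H$.

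Next consider the Markov chains with transition matrices~$P$ and~$B^\top$. Both have stationary law~$\bpi$. So either chain, started at~$0$, is away from~$0$ at any given time with probability at most~$(1-\pi_0)/\pi_0$. It follows that~$a_i$ and~$b_i$ equal~$\E s^{-\vartheta}+\mc O(2^{-d})$, where~$\vartheta$ is the time that the corresponding chain needs to reach~$0$ from~$i$.

For~$B^\top$, we have~$\E\vartheta\le2/\varepsilon$, so~$b_i=1+\mc O(1/d)$. The chain~$P$ moves from~$l'$ to~$l$. From~$l$ it returns to~$l'$ with probability~$\beta^2$, and otherwise moves down to~$(l-1)'$. On leaving the first pair, it goes to~$0$ except with probability~$\mc O(2^{-d})$. Apart from this event, and up to one step, its hitting time from pair~$l$ is twice a sum of~$l$ independent geometric variables with parameter~$1-\beta^2$. This has mean~$\tau_*l/d$ and standard deviation~$\mc O(\tau_*/\sqrt d)$. Hence~$a_i=e^{-\zeta l/d}+\mc O(d^{-1/2})$ for~$i\in\{l,l'\}$.

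\paragraph{Step 4 -- An unstable root}
Let~$H_{ii}=L$ on the pairs with~$l>d/2$, and~$H_{ii}=L/2$ at all other nodes. This is admissible because~$\kappa\ge2$. By Step~3, uniformly on~$\mbb D$,
\[
\frac{\mb b^\top(I+HG_1)^{-1}H\mb a}{nL}=\Lambda(\zeta)+\mc O(\varepsilon+d^{-1/2}),
\]
where
\[
\Lambda(\zeta):=\frac12\int_0^{1/2}e^{-\zeta t}dt+\int_{1/2}^1e^{-\zeta t}dt=\frac{(1-e^{-\zeta/2})(1+2e^{-\zeta/2})}{2\zeta}.
\]
Suppose that~$\alpha_0>0$. By the matrix determinant lemma,~$\det(I+HG(s))$ vanishes exactly where the analytic function
\[
\frac{\mb b^\top(I+HG_1)^{-1}H\mb a}{nL}+\frac{(s-1)\pi_0}{\alpha_0L}=\Lambda(\zeta)+\mc O\Big(\varepsilon+d^{-1/2}+\frac1{\alpha_0L\tau_*}\Big)
\]
vanishes. The function~$\Lambda$ is zero at the center of~$\mbb D$ and nowhere on its boundary. Take~$\varepsilon$ small and~$d$ large. If~$\alpha_0L\tau_*$ exceeded a large absolute constant, Rouch\'e's theorem would give a root of~$\chi_H$ with~$|s|>1$, a contradiction. Hence~$\alpha_0L\le C\varepsilon/d$. Together with Step~2, this gives~$\ol\alpha L\le C\delta/d$.\qed
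\end{document}
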